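# Dichotomy of Control Is Near-Optimal: Horizon-Free Guarantees Without Exact Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Dichotomy of control (DoC) conditions a policy on a latent summary of an episode that is trained to reveal nothing about the environment's randomness. Its known guarantee is consistency: under exact mutual information constraints and exact learning, each latent achieves the value predicted for it. This does not say that any latent has a high value, and it does not cover the penalized objective used for training. We address both points. For returns in $[0,1]$, penalty weight $\beta$ and excess loss $\Delta$, we show that DoC inference with $K$ samples achieves expected value at least $V_K^\star-10/\beta-4\sqrt{K\Delta}$. Here $V_K^\star$ is the most that any exactly constrained encoder can achieve with $K$ samples. We compute it by a new distributional recursion and show that it increases to the value of the best policy supported by the data. At a minimizer of the loss, almost every latent, however rare, is consistent to within $2/\beta$. The error terms do not depend on the horizon, the size of the environment or its stochasticity, and both are sharp up to constants.

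## 1 Introduction

A popular approach to offline reinforcement learning (RL) is to imitate logged actions while conditioning on the return that followed them (Chen et al., 2021; Emmons et al., 2021). In stochastic environments this approach, return-conditioned supervised learning (RCSL), mistakes luck for skill. Dichotomy of control (Yang et al., 2022) replaces the return by a latent variable that must be uninformative about each upcoming reward and transition. The main theorem of Yang et al. is that the resulting policy is *consistent*: the value predicted for a latent is the value obtained by conditioning on it.

A consistent policy can be a poor one. Suppose the environment draws one of $n$ states uniformly, and the logging agent then takes the rewarding action with probability $1/n$. One latent variable records whether that action was taken. Another takes $n$ values, the $i$th meaning "act well in state $i$ only." Both are independent of the state, predict the logged action perfectly, and are consistent. The first offers a policy of value $1$, while every policy offered by the second has value $1/n$.

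There is also a gap between the theorem and the algorithm. Training replaces the constraints by a penalty on the *average* leaked information, whereas inference searches for a rare latent with an unusually high predicted value. A small average does not rule out that this latent is merely lucky.

We show that the training objective of DoC already resolves both problems. Its value regression loss, introduced as an aid to inference, drives the encoder toward the latent variable whose values are as spread out as the constraints allow. That latent variable is optimal for every inference budget simultaneously. Moreover, at a minimizer the average penalty controls each latent individually, uniformly in the horizon. We prove these statements for every penalty weight, extend them to inexact learning, and give matching examples.

## 2 Related Work

**Guarantees for Conditioned Supervised Learning.** Brandfonbrener et al. (2022) analyze RCSL in nearly deterministic environments, with an error proportional to the squared horizon and the inverse probability of the target return. Paster et al. (2022) and Yang et al. (2022) obtain exact consistency from exact independence conditions, without a bound on suboptimality. Liu et al. (2025) give finite-sample guarantees for a reinforced form of RCSL. In stochastic environments their bound compares with the policy conditioned on the largest return-to-go in the data, which need not have a high expected return. Pan and Schölkopf (2024) separate skill from luck additively, using advantages. We know of no earlier optimality guarantee for DoC, and no guarantee for it at a finite penalty weight.

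**Prediction under Independence Constraints.** The least-squares predictor that is independent of a protected attribute is obtained by averaging quantile functions (Chzhen et al., 2020; Le Gouic et al., 2020). Strack and Yang (2024) show that the attainable distributions of posterior means are exactly the mean-preserving contractions of this average. That is the one-stage case of our Theorem 3, and the quantile averaging below is taken from these works. Relaxed versions of the one-stage constraint are studied by Generali Lince et al. (2026) and Wang et al. (2026). In our setting constraints alternate with decisions, and the main difficulty is to keep the errors of a relaxation from accumulating.

**Tools.** We borrow concavification from information design (Kamenica and Gentzkow, 2011), and exponential tilting from rate–distortion theory and risk-sensitive control (Blahut, 1972; Howard and Matheson, 1972). We also use martingale penalties (Brown et al., 2010) and the derandomization of Kuhn (1953). Our potential function is the continuous ranked probability score (see Gneiting and Raftery, 2007), applied to the derivative of a dual value function.

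## 3 Preliminaries

**Environment Notation.** An episode is $\tau=(s_t,a_t,r_t)_{t=0}^H$, with $s_0$ fixed. States, actions and rewards lie in finite sets, and every return $R(\tau)=\sum_t r_t$ lies in $[0,1]$. Write $h_t=(\tau_{0:t-1},s_t)$ for the *history* and $o_t=(r_t,s_{t+1})$ for the *outcome*, with $o_H=r_H$. Thus $h_{t+1}=h_ta_to_t$ and $h_{H+1}=\tau$. The environment $\mathcal M$ draws $o_t$ from an arbitrary kernel $P(\cdot|h_t,a_t)$. A policy $\pi$ has episode law $\Pr[\cdot|\pi,\mathcal M]$, expectation $\mathbb E_\pi$, and value $V_{\mathcal M}(\pi)=\mathbb E_\pi R$.

The data are a distribution $\mathcal D$ over episodes, with action probabilities $\mu(a|h)$. We assume throughout that they come from $\mathcal M$.

**Assumption 1 (Data and environment agreement).** *Under $\mathcal D$, the law of $o_t$ given $(h_t,a_t)$ is $P(\cdot|h_t,a_t)$.*

The histories $h$, pairs $ha$ and episodes $\tau$ of positive probability under $\mathcal D$ are the *nodes* of the data tree. A policy is *supported* if it only takes actions with $\mu(a|h)>0$. Let $V^\star$ be the largest value of a supported policy.

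**Training and Inference in DoC.** An encoder $q(z|\tau)$ is a kernel into a standard Borel space. Under $\tau\sim\mathcal D$ and $z\sim q(\cdot|\tau)$, let $p^q$ be the law of $z$ and $\rho_z$ the law of $\tau$ given $z$. The Bayes-optimal value function and policy are $V^q(z)=\mathbb E[R|z]$ and $\pi^q_z(a|h)=\rho_z(a|h)$. The *leakage* of $q$ is
$$I(q)=\sum_{t=0}^H \mathrm{MI}(o_t;z\mid h_t,a_t),$$
and $q$ is *leak-free* if $I(q)=0$. DoC trains $q$, a policy $\pi$ and a value function $V$ on
$$\mathcal L_\beta(q,\pi,V)=\mathbb E\Big[\sum_{t=0}^H-\log\pi_z(a_t|h_t)\Big]+\beta I(q)+\mathbb E\big[(V(z)-R(\tau))^2\big].\tag{1}$$
With an unrestricted contrastive critic, this is, up to a constant, the loss that these three components descend in Algorithm 2 of Yang et al. (2022). A prior $p$ is fitted to $p^q$ by a further term that sends no gradient to $q$. We let $\beta=\infty$ denote the hard constraint $I(q)=0$.

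Inference draws $z_1,\dots,z_K$ independently from $p$, selects a draw $z^*$ with the largest $V(z_k)$, and runs $\pi_{z^*}$.

**Consistency of DoC.** Theorem 4 of Yang et al. (2022), in the form we use, says that $V^q(z)=V_{\mathcal M}(\pi^q_z)$ when $q$ is leak-free. Their statement constrains $r_t$ and $s_{t+1}$ separately, while their training loss treats them jointly, as we do. Appendix C shows that separate constraints are not enough.

## 4 The Controllable Return

In this section we determine which distributions of values a leak-free encoder can produce. This gives the benchmark against which we measure DoC.

### 4.1 Mixing over Actions and Averaging over Outcomes

Write $Q_\lambda$ for the quantile function of a law $\lambda$. Write $\lambda\preceq\lambda'$ if $\int g\,d\lambda\le\int g\,d\lambda'$ for every convex $g$.

**Definition 2 (Controllable return).** *On the data tree, let $\nu_\tau$ be the point mass at $R(\tau)$, and recursively set*
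$$Q_{\nu_{ha}}=\sum_o P(o|h,a)\,Q_{\nu_{hao}},\qquad \nu_h=\sum_a\mu(a|h)\,\nu_{ha}.\tag{2}$$
*The controllable return distribution is $\nu=\nu_{h_0}$.*

The usual distributional Bellman equation (Bellemare et al., 2017) takes mixtures at both steps. In a deterministic environment, $\nu$ is the law of the return, which is the conditioning variable of RCSL. If the logging agent is deterministic, $\nu$ is a point mass at its expected return.

**Theorem 3.** *A law $\lambda$ is the law of $V^q(z)$ for some leak-free encoder $q$ if and only if $\lambda\preceq\nu$. Each such law is attained by a real-valued latent with $V^q(z)=z$.*

### 4.2 The Controllable Return at Inference

Let $V_K^\star=\mathbb E\max_{k\le K}X_k$, where $X_1,\dots,X_K$ are independent with law $\nu$.

**Corollary 4.** *Among leak-free encoders, the maximum of $\mathbb E\max_{k\le K}V_{\mathcal M}(\pi^q_{z_k})$, with $z_k\sim p^q$ independent, is $V_K^\star$. One encoder attains it for all $K$. If a policy $\pi$ satisfies $\Pr[\tau|\pi,\mathcal M]\le C\,\mathcal D(\tau)$ for all $\tau$, then*
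$$(1-e^{-K/C})\,V_{\mathcal M}(\pi)\le V_K^\star\le V^\star.$$
*In particular, $V_K^\star$ increases to $V^\star$.*

Appendix A proves both results.

## 5 Consistency and Optimality Guarantees for Dichotomy of Control

We now drop the requirements that the encoder be leak-free and that the policy and value function be Bayes-optimal. A single number measures all optimization, approximation and estimation errors.

**Definition 5 (Excess loss).** *The excess loss of a model $(q,\pi,V,p)$ is*
$$\Delta=\mathcal L_\beta(q,\pi,V)-\inf\mathcal L_\beta+D_{\rm KL}(p^q\|p),$$
*where the infimum ranges over all encoders, policies and value functions.*

**Theorem 6.** *Let $\beta\in(0,\infty]$. Under Assumption 1, every model with excess loss $\Delta$ satisfies the following.*

*(i) Consistency:*
$$\mathbb E_{z\sim p^q}\Big[\big(|V(z)-V_{\mathcal M}(\pi_z)|-2/\beta\big)_+^2\Big]\le3\Delta.$$

*(ii) Optimality: for every $K\ge1$,*
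$$\mathbb E\big[V_{\mathcal M}(\pi_{z^*})\big]\ \ge\ V_K^\star-\frac{10}{\beta}-4\sqrt{K\Delta}.$$

The proof is in Appendix B.

**Exact Minimizers.** If $\Delta=0$, part (i) bounds the inconsistency of almost every latent by $2/\beta$, with no factor for its probability. Part (ii) shows that the price of the penalty stays below $10/\beta$ however many latents are searched. If also $\beta=\infty$, we recover exact consistency, and in addition DoC attains $V_K^\star$ for every $K$.

**Why the Horizon Disappears.** At a minimizer, each latent sees an exponentially tilted version of the environment. Each tilt has size $O(1/\beta)$, so adding up the steps would give a divergence of order $H/\beta^2$. We show instead that each step's divergence is paid for by the increase of a potential with values in $[0,1]$. The total is then $O(1/\beta^2)$.

## 6 Examples

Two environments with $H=1$ show that neither error term in Theorem 6(ii) can be improved by more than a constant factor.

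### 6.1 The Cost of Excess Loss

**Environment.** Fix $K\ge2$ and $\eta\in(0,1]$. The first step has one action and no reward, and $s_1$ is uniform on $\{1,\dots,K\}$. In every state the logging agent takes a good action, of reward $\eta$, with probability $1/K$. Otherwise it takes a bad action, of reward $0$.

**Proposition 7.** *For every $\beta$, some leak-free, exactly consistent model with zero imitation loss has $\Delta=\eta^2(K-1)/K^2$ and $V_K^\star-\mathbb E V_{\mathcal M}(\pi_{z^*})\ge\frac14\sqrt{K\Delta}$.*

*Proof.* The latent $z=a_1$ gives zero loss, so $\inf\mathcal L_\beta=0$. By (2), $\nu$ is the law of $R$, so $V_K^\star=\eta(1-(1-1/K)^K)$.

Now let $z$ be uniform on $\{1,\dots,K\}$ and independent of $s_1$, and let the good action be taken exactly when $s_1=z$. This reproduces $\mathcal D$ and so defines a leak-free encoder. Take $\pi=\pi^q$, $p=p^q$ and $V=V^q\equiv\eta/K$. Then $\Delta=\operatorname{Var}(R)=\eta^2(K-1)/K^2$. The shortfall is $\eta(1-(1-1/K)^K-1/K)\ge\eta/4\ge\frac14\sqrt{K\Delta}$. ∎

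This model minimizes the first two terms of (1). Optimality therefore fails if the value loss is not allowed to train the encoder.

### 6.2 The Cost of a Finite Penalty

**Environment.** Fix $2\le\beta<\infty$. The logging agent first chooses *safe* or *risky* with equal probability. Safe gives return $\frac12+\frac1{256\beta}$. Risky leads to one of two equally likely states. In the first, the agent chooses uniformly between actions with returns $1$ and $0$. In the second, the return is $0$.

**Proposition 8.** *Every model with $\Delta=0$ has $V(z)-V_{\mathcal M}(\pi_z)\ge\frac1{128\beta}$ with positive probability, and*
$$\liminf_{K\to\infty}\big(V_K^\star-\mathbb EV_{\mathcal M}(\pi_{z^*})\big)\ge\frac1{256\beta}.$$

*Proof.* By Lemmas 10 and 11 below, such models exist, have zero imitation loss, and satisfy $V=V^q$. The first action is thus a function of $z$, and (1) is the average of the losses on the two branches. Conditioned on risky, the encoder must therefore maximize $\mathbb E[(V^q)^2]-\beta I(q)$.

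Work on that branch, and consider a binary test encoder. In the first state it outputs the return. In the second it outputs $1$ with probability $(1-\gamma)/2$. It has
$$\mathbb E[(V^q)^2]=\frac1{4(2-\gamma)}\ge\frac18+\frac\gamma{16},\qquad I(q)\le\tfrac12D_{\rm KL}\big(\mathrm{Bern}(\tfrac{1-\gamma}2)\,\|\,\mathrm{Bern}(\tfrac12)\big)\le\frac{\gamma^2}2.$$
Taking $\gamma=1/(16\beta)$ shows that the minimizer has $\mathbb EV^2\ge\frac18+\frac1{512\beta}$ on this branch. Since $V\ge0$ and $\mathbb EV=\frac14$, it has $V(z)\ge\frac12+\frac1{128\beta}$ with positive probability.

These latents play risky, so their true value is at most $\frac12$. They outrank every safe latent, and inference selects one of them with probability tending to $1$. Meanwhile $V_K^\star\to\frac12+\frac1{256\beta}$. ∎

## 7 Conclusion

Minimizing the DoC objective gives near-optimal as well as near-consistent policies, and replacing its constraints by a penalty costs $\Theta(1/\beta)$ in the worst case at any horizon. Our analysis concerns finite environments and the history-conditioned penalty, and it does not bound the data or computation needed to make $\Delta$ small. The constants are not optimized, so part (ii) is informative only for $\beta>10$. Finally, $V_K^\star$ can approach $V^\star$ slowly when good behavior is rare in the data. By Corollary 4, no leak-free encoder avoids this when latents are sampled from their marginal.

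# Appendix

## A Proof of Theorem 3

For a bounded random variable $Y$ with law $\lambda$ and for $\alpha\in(0,1]$, define the upper tail mean
$$T_\alpha(Y)=T_\alpha(\lambda)=\frac1\alpha\int_{1-\alpha}^1Q_\lambda(u)\,du=\min_{x\in\mathbb R}\Big\{x+\frac1\alpha\mathbb E(Y-x)_+\Big\}.\tag{3}$$
The last equality is due to Rockafellar and Uryasev (2002), and it shows that $T_\alpha$ is convex in $Y$. We use three standard facts about bounded random variables (Shaked and Shanthikumar, 2007, Chapters 3–4).

- $\lambda\preceq\lambda'$ if and only if $T_\alpha(\lambda)\le T_\alpha(\lambda')$ for all $\alpha$, with equality at $\alpha=1$.
- $\lambda\preceq\lambda'$ if and only if some coupling of $Y\sim\lambda$ and $X\sim\lambda'$ has $\mathbb E[X|Y]=Y$ (Strassen, 1965).
- If $\mathbb E(X-m)_+\le\mathbb E(Y-m)_+$ for all $m$, then $\mathbb Eg(X)\le\mathbb Eg(Y)$ for all nondecreasing convex $g$.

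For a law $\rho$ on the episodes of the data tree, let
$$\Lambda(\rho)=\mathbb E_\rho\sum_tD_{\rm KL}\big(\rho(\cdot|h_t,a_t)\,\|\,P(\cdot|h_t,a_t)\big).$$

**Lemma 9.** *We have $I(q)=\mathbb E\Lambda(\rho_z)$. For every $\rho$ and every policy $\pi$,*
$$D_{\rm KL}\big(\rho\,\|\Pr[\cdot|\pi,\mathcal M]\big)=\Lambda(\rho)+\mathbb E_\rho\sum_tD_{\rm KL}\big(\rho(\cdot|h_t)\,\|\,\pi(\cdot|h_t)\big).$$
*If this divergence is at most $\kappa$ and $f$ takes values in an interval of length $c$, then $|\mathbb E_\rho f-\mathbb E_\pi f|\le c\sqrt{\kappa/2}$. The last two claims also hold starting from any history.*

*Proof.* The first claim is the definition of conditional mutual information together with Assumption 1. The others are the chain rule and Pinsker's inequality. ∎

In particular, if $q$ is leak-free, then $\rho_z$ is almost surely the episode law of the supported policy $\pi_z^q$. This is the consistency theorem of Yang et al. (2022).

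### A.1 Theorem Proof

**Necessity.** Let $q$ be leak-free. For a node $n$, let $Y_n=\mathbb E[R|n,z]$, and let $\lambda_n$ be its law given $n$. We show $\lambda_n\preceq\nu_n$ by backward induction. Equality holds at complete episodes.

Given $ha$, the outcome is independent of $z$. So $z$ has the same law given $ha$ as given each $hao$, and $Y_{ha}=\sum_oP(o|h,a)Y_{hao}$. Hence
$$T_\alpha(\lambda_{ha})\le\sum_oP(o|h,a)\,T_\alpha(\lambda_{hao})\le\sum_oP(o|h,a)\,T_\alpha(\nu_{hao})=T_\alpha(\nu_{ha}),$$
with equality at $\alpha=1$. At a history, $Y_h=\mathbb E[Y_{ha}|h,z]$, so Jensen's inequality gives $\lambda_h\preceq\sum_a\mu(a|h)\lambda_{ha}\preceq\nu_h$.

**Sufficiency.** Let $\lambda\preceq\nu$. Draw $z\sim\lambda$ and $X_0\sim\nu$ with $\mathbb E[X_0|z]=z$. All the laws $\nu_n$ have finite support. At history $h=h_t$, proceed as follows with fresh randomness.

1. Choose $a$ with probability $\mu(a|h)\,\nu_{ha}(\{X_t\})/\nu_h(\{X_t\})$.
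2. Draw $u$ uniformly from $\{u\in(0,1):Q_{\nu_{ha}}(u)=X_t\}$.
3. Draw $o\sim P(\cdot|h,a)$ and set $X_{t+1}=Q_{\nu_{hao}}(u)$.

Suppose $X_t\sim\nu_h$ given $h$. Then $a\sim\mu(\cdot|h)$ given $h$, and $X_t\sim\nu_{ha}$ given $ha$. Thus $u$ is uniform given $ha$, and also given $hao$. It follows that $X_{t+1}\sim\nu_{hao}$ given $hao$. By induction, $\tau\sim\mathcal D$ and $X_{H+1}=R(\tau)$.

Let $q$ be the law of $z$ given $\tau$. It is leak-free by step 3. By (2), $(X_t)$ is a martingale in the filtration of all draws, including $z$. Therefore $V^q(z)=\mathbb E[X_0|z]=z$. ∎

### A.2 Corollary Proof

For independent copies $Y_k$ of $Y$ and $K\ge2$, Fubini's theorem gives
$$\mathbb E\max_{k\le K}Y_k=\int_0^1Ku^{K-1}Q_\lambda(u)\,du=\int_0^1T_\alpha(Y)\,K(K-1)\alpha(1-\alpha)^{K-2}\,d\alpha.\tag{4}$$
So the expected maximum is an average of $T_\alpha(Y)$ over a random $\alpha$ with $\mathbb E[1/\alpha]=K$. This also holds for $K=1$, with $\alpha=1$. Theorem 3 and Lemma 9 now show that $V_K^\star$ is the stated maximum, attained by the encoder for $\lambda=\nu$, and that $V_K^\star\le V^\star$.

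Given $\pi$ and $C$, define a binary encoder by $q(1|\tau)=\Pr[\tau|\pi,\mathcal M]/(C\mathcal D(\tau))$. The measures $\mathcal D$ and $\Pr[\cdot|\pi,\mathcal M]/C$ both have outcome kernel $P$, and hence so does their difference. Thus $q$ is leak-free. The latent $1$ has probability $1/C$ and value $V_{\mathcal M}(\pi)$, so $T_{1/C}(\nu)\ge V_{\mathcal M}(\pi)$.

Write $X_k=Q_\nu(u_k)$ with $u_k$ uniform. With probability at least $1-e^{-K/C}$, some $u_k$ exceeds $1-1/C$. The first such $X_k$ has conditional mean $T_{1/C}(\nu)$, which gives the lower bound. Every supported policy has a finite $C$, so $V_K^\star\to V^\star$. ∎

## B Proof of Theorem 6

We first reduce (1) to a problem about the encoder alone. Put $b=\beta/2$ and $v(\rho)=\mathbb E_\rho R$. Call $\phi:[0,1]\to\mathbb R$ *admissible* if it is continuously differentiable and strictly convex with $0\le\phi'\le1$. Define
$$\Phi(\rho)=b\Lambda(\rho)-\phi(v(\rho)),\qquad J_\phi(q)=\mathbb E\,\Phi(\rho_z)=bI(q)-\mathbb E\,\phi(V^q(z)).$$
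The loss (1) corresponds to $\phi_0(v)=v^2/2$. Other choices of $\phi$ will be needed to handle $\Delta>0$.

**Lemma 10.** *Let $\ell(z)=\mathbb E[\sum_t-\log\pi_z(a_t|h_t)\mid z]$ and $\delta=J_{\phi_0}(q)-\inf J_{\phi_0}$. Then*
$$\Delta=\mathbb E(V-V^q)^2+\mathbb E\ell+2\delta+D_{\rm KL}(p^q\|p).$$

*Proof.* Expanding the square gives $\mathcal L_\beta=\mathbb E\ell+\mathbb E(V-V^q)^2+\mathbb ER^2+2J_{\phi_0}(q)$. It remains to find, for each $q$, a model with loss $\mathbb ER^2+2J_{\phi_0}(q)$.

Draw $z\sim p^q$. Draw a deterministic policy $\sigma$ by sampling $\sigma(h)\sim\pi_z^q(\cdot|h)$ independently at each history. Run $\sigma$ with outcome kernels $\rho_z(\cdot|h,a)$. Then $(z,\tau)$ has its original law, and the latent $(z,\sigma)$ has the same leakage as $z$. The policy $\sigma$ and value function $V^q(z)$ give the required loss. ∎

In Lemmas 11–15 we assume $2\le\beta<\infty$, so that $b\ge1$.

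### B.1 The Structure of Minimizers

Fix an admissible $\phi$. Given a function $\psi$ on episodes, define, for $y\in\mathbb R$ and nodes of the data tree,
$$F_\tau(y)=yR(\tau)-\psi(\tau),\qquad F_{ha}(y)=b\log\sum_oP(o|h,a)\,e^{F_{hao}(y)/b},\qquad F_h(y)=\max_{a:\,\mu(a|h)>0}F_{ha}(y).$$
Define also the tilted kernel $P_y(o|h,a)=P(o|h,a)\,e^{(F_{hao}(y)-F_{ha}(y))/b}$. By induction, each $F_n$ is convex with one-sided derivatives in $[0,1]$, and
$$F'_{ha}(y\pm)=\sum_oP_y(o|h,a)\,F'_{hao}(y\pm).\tag{5}$$
For a distribution $\xi$ on the possible outcomes at $ha$, define the *defect*
$$d(y)=F_h(y)-\sum_o\xi(o)F_{hao}(y)+bD_{\rm KL}(\xi\|P)=F_h(y)-F_{ha}(y)+bD_{\rm KL}(\xi\|P_y)\ \ge\ 0,\tag{6}$$
with kernels evaluated at $(h,a)$. Given $\rho$, write $d_t$ for the defect at $h_ta_t$ with $\xi=\rho(\cdot|h_t,a_t)$.

**Lemma 11.** *The objective $J_\phi$ has a minimizer with finitely many latents $j$, each of positive probability. Let $\rho_j$ be their episode laws, $v_j=v(\rho_j)$ and $y_j=\phi'(v_j)$. There is a $\psi$ such that $\Gamma(\rho):=\Phi(\rho)+\mathbb E_\rho\psi$ is nonnegative and vanishes at every $\rho_j$. Moreover:*

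*(a) For every $\rho$, $\ \mathbb E_\rho\sum_td_t\big(\phi'(v(\rho))\big)\le\Gamma(\rho)$.*

*(b) If $j$ reaches $ha$, meaning $\rho_j(ha)>0$, then $F_{ha}(y_j)=F_h(y_j)$ and $\rho_j(\cdot|h,a)=P_{y_j}(\cdot|h,a)$.*

*(c) $F_{h_0}$ is differentiable at $y_j$, with derivative $v_j$.*

*Proof.* Encoders correspond to representations of $\mathcal D$ as a mixture of laws $\rho$. The function $\Phi$ is continuous on the simplex of such laws, so the convex hull of its graph is compact. The lower convex envelope of $\Phi$ at $\mathcal D$ is therefore attained by a finite mixture. Since $\mathcal D$ is in the relative interior of the simplex, the envelope has a supporting affine function there, which we write as $\rho\mapsto-\mathbb E_\rho\psi$. This gives the claims about $\Gamma$ and the optimality of the finite mixture.

Summing (6) over an episode gives
$$\mathbb E_\rho\sum_td_t(y)=F_{h_0}(y)-y\,v(\rho)+\phi(v(\rho))+\Gamma(\rho).\tag{7}$$
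Let $\phi^*(y)=\max_{v\in[0,1]}\{yv-\phi(v)\}$. Apply (7) to a law that takes actions maximizing $F_{ha}(y)$ and draws outcomes from $P_y$. The left side vanishes, so $F_{h_0}(y)\le\phi^*(y)$ for all $y$.

For arbitrary $\rho$ and $y=\phi'(v(\rho))$, equation (7) reads
$$\Gamma(\rho)=\big[\phi^*(y)-F_{h_0}(y)\big]+\mathbb E_\rho\sum_td_t(y).$$
This proves (a). For $\rho=\rho_j$, every term on the right must vanish, which proves (b) and gives $F_{h_0}(y_j)=\phi^*(y_j)$. Every subgradient of $F_{h_0}$ at $y_j$ is thus a subgradient of $\phi^*$. By strict convexity of $\phi$, the only one is $v_j$. ∎

We call this minimizer the *reference encoder* for $\phi$. Part (b) has two consequences. A latent that reaches $ha$ reaches every child $hao$. Also, by Assumption 1,
$$P(\cdot|h,a)\ \text{ is a mixture of the kernels }\ P_y(\cdot|h,a),\quad y\in[0,1].\tag{8}$$

### B.2 A Bounded Potential

For $w\in[0,1]$, define
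$$\Psi(h,w)=\int_0^1\big(F_h'(y)-\mathbf 1\{y>w\}\big)^2\,dy.$$
This lies in $[0,1]$ and is $1$-Lipschitz in $w$.

**Lemma 12.** *For every pair $ha$, outcome distribution $\xi$ and $w\in[0,1]$,*
$$D_{\rm KL}(\xi\|P)\le\frac{16}\beta\,d(w)+\frac6{\beta^2}\Big(\sum_o\xi(o)\Psi(hao,w)-\Psi(h,w)\Big).$$

*Proof.* Let $\bar F=\sum_o\xi(o)F_{hao}$ and $S=\sum_o\xi(o)\int_0^1(F'_{hao}-\bar F')^2$.

*The potential controls $S$.* Since $\bar F'=F_h'-d'$, expanding squares gives
$$\sum_o\xi(o)\Psi(hao,w)=S+\int_0^1\big(\bar F'-\mathbf 1\{y>w\}\big)^2\ \ge\ S+\Psi(h,w)-2\int_0^1\big(F_h'-\mathbf 1\{y>w\}\big)d'.$$
The derivative $F_h'$ is nondecreasing with values in $[0,1]$. It therefore agrees almost everywhere on $(0,1)$ with the distribution function of a random variable $W\in[0,1]$. By Fubini's theorem, the last integral equals $d(w)-\mathbb E\,d(W)$, which is at most $d(w)$ by (6). Hence
$$S\le\sum_o\xi(o)\Psi(hao,w)-\Psi(h,w)+2d(w).\tag{9}$$

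*$S$ controls the divergence.* Fix $y\in[0,1]$, and set
$$Y(o)=\frac1b\int_w^y(F'_{hao}-\bar F'),\qquad G=e^Y-1,\qquad\kappa=D_{\rm KL}(\xi\|P_w)\le\frac{d(w)}b.$$
Then $|Y|\le1$, $\mathbb E_\xi Y=0$ and $\mathbb E_\xi Y^2\le S/b^2$. As $P_y\propto P_we^Y$,
$$D_{\rm KL}(\xi\|P_y)=\kappa+\log\mathbb E_{P_w}e^Y\le\kappa+\mathbb E_{P_w}G.$$
Note that $|G|/4\le\frac12$. Apply the variational inequality $\mathbb E_\xi f\le\kappa+\log\mathbb E_{P_w}e^f$ to $f=\log(1-G/4)$, and use $-u-u^2\le\log(1-u)\le-u$ for $|u|\le\frac12$. This gives
$$\mathbb E_{P_w}G\le4\kappa+\mathbb E_\xi\big[G+G^2/4\big]\le4\kappa+\tfrac32\,\mathbb E_\xi Y^2.$$
The last step uses $G\le Y+(e-2)Y^2$, $|G|\le(e-1)|Y|$, and $(e-2)+(e-1)^2/4<\frac32$.

So $D_{\rm KL}(\xi\|P_y)\le5d(w)/b+3S/(2b^2)$ for all $y\in[0,1]$. By (8) and convexity, the same bound holds for $D_{\rm KL}(\xi\|P)$. Substitute (9) and use $b=\beta/2\ge1$. ∎

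**Lemma 13.** *Every $\rho$ satisfies $\Lambda(\rho)\le6/\beta^2+16\,\Gamma(\rho)/\beta$.*

*Proof.* Sum Lemma 12 over an episode drawn from $\rho$, with $w=\phi'(v(\rho))$, and take expectations. The potential terms telescope to at most $1$, and Lemma 11(a) bounds the defects. ∎

### B.3 Comparison with the Controllable Return

**Lemma 14.** *Let $Y=v_j$ for a random latent $j$ of the reference encoder, and let $X\sim\nu$. Then $\mathbb Eg(Y)\ge\mathbb Eg(X-8/\beta)$ for every nondecreasing convex $g$.*

*Proof.* The claim is trivial for $\beta\le8$, so assume $\beta>8$ and put $\varepsilon=\sqrt6/\beta$. It suffices to prove, for all $m$,
$$\mathbb E(X-m)_+\le\mathbb E(Y+8/\beta-m)_+.\tag{10}$$
For $m>1+\varepsilon$ the left side is zero. For $m<\varepsilon$ it is at most $\mathbb EX+\varepsilon-m$, and (10) follows from $\mathbb EX=\mathbb EY$. So let $m=x+\varepsilon$ with $x\in[0,1]$. Call $j$ *low* if $v_j\le x$ and *high* otherwise. We will construct a martingale that nearly separates the returns of low and high latents.

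**Step 1: Two barriers.** For a node $n$, let $w^-(n)$ be the largest $y_j$ among low latents reaching $n$, and $w^+(n)$ the smallest $y_j$ among high latents reaching $n$. Set
$$U^-(n)=F_n'\big(w^-(n)+\big),\qquad U^+(n)=F_n'\big(w^+(n)-\big).$$
If no low latent reaches $n$, set $U^-(n)=0$. If no high latent does, set $U^+(n)=1$. Let $P^\pm(\cdot|h,a)$ be $P_{w^\pm(ha)}(\cdot|h,a)$ when $w^\pm(ha)$ is defined, and $P(\cdot|h,a)$ otherwise. We claim:

1. $U^-\le U^+$ at every node, and $U^-(h_0)\le x\le U^+(h_0)$.
2. $U^-(ha)\le U^-(h)$ and $U^+(ha)\ge U^+(h)$.
3. $U^\pm(ha)=\sum_oP^\pm(o|h,a)\,U^\pm(hao)$.

Claim 1 follows from $w^-<w^+$, convexity and Lemma 11(c). For claim 2, suppose $w=w^-(ha)$ is defined, as otherwise there is nothing to prove. Then $F_{ha}\le F_h$, with equality at $w$ by Lemma 11(b), and $w\le w^-(h)$. So $F'_{ha}(w+)\le F_h'(w+)\le U^-(h)$. The argument for $U^+$ is symmetric. Claim 3 follows from (5), because the same latents reach $ha$ and $hao$.

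**Step 2: The barriers nearly hold in the true environment.** Start at any history $h$ and run any supported policy $\pi$ with outcome kernels $P^-$. Call the resulting law $\rho^-$. By claims 2 and 3, $\mathbb E_{\rho^-}U^-(\tau)\le U^-(h)$.

Along any path, the steps at which $w_t=w^-(h_ta_t)$ is defined form an initial segment, and $w_t$ is monotone on it. Later steps contribute nothing to $\Lambda(\rho^-)$. On the segment, $d_t(w_t)=0$ by (6) and Lemma 11(b), and
$$\sum_t\big[\Psi(h_{t+1},w_t)-\Psi(h_t,w_t)\big]\le1+\sum_t|w_t-w_{t-1}|\le2.$$
Lemma 12 therefore gives $\Lambda(\rho^-)\le12/\beta^2$. The same reasoning applies to $P^+$. By Lemma 9,
$$\mathbb E_\pi[U^-(\tau)|h]\le U^-(h)+\varepsilon,\qquad\mathbb E_\pi[U^+(\tau)|h]\ge U^+(h)-\varepsilon.\tag{11}$$

**Step 3: A martingale between the barriers.** For histories, including complete episodes, define
$$A(h)=\max_\pi\mathbb E_\pi[U^-(\tau)|h],\qquad B(h)=2\varepsilon+\min_\pi\mathbb E_\pi[U^+(\tau)|h],$$
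with $\pi$ ranging over supported policies. Claim 1 and (11) give $0\le A\le B\le1+2\varepsilon$ and $A(h_0)\le m\le B(h_0)$. For every supported action $a$,
$$\sum_oP(o|h,a)A(hao)\le A(h),\qquad B(h)\le\sum_oP(o|h,a)B(hao).$$
Set $M(h_0)=m$. Given $M(h)\in[A(h),B(h)]$ and $a$, these inequalities let us choose $\theta\in[0,1]$ so that $M(hao):=(1-\theta)A(hao)+\theta B(hao)$ has mean $M(h)$ under $P(\cdot|h,a)$. Continuing to the end of the episode, we obtain
$$U^-(\tau)\le M(\tau)\le U^+(\tau)+2\varepsilon,\qquad\mathbb E_\pi M(\tau)=m\ \text{ for every supported }\pi.\tag{12}$$

**Step 4: Two bounds on $\mathbb E_{\mathcal D}(R-M)_+$.** Take the leak-free encoder of Theorem 3 with $z=X\sim\nu$. By (12), $\mathbb E[R-M|X]=X-m$. Jensen's inequality gives
$$\mathbb E(X-m)_+\le\mathbb E_{\mathcal D}(R-M)_+.$$
Now decompose $\mathcal D$ by the reference encoder. If $j$ is low, then $U^-(\tau)=R(\tau)$ on the support of $\rho_j$, so $\mathbb E_{\rho_j}(R-M)_+=0$.

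If $j$ is high, then $U^+(\tau)=R(\tau)$ on the support of $\rho_j$, so $(R-M)_+\le R-M+2\varepsilon$ there. Lemma 13 gives $\Lambda(\rho_j)\le6/\beta^2$. Apply Lemma 9 with a supported policy that has the action probabilities of $\rho_j$. Together with (12), this gives $\mathbb E_{\rho_j}M\ge m-(1+2\varepsilon)\sqrt3/\beta$. Since $\varepsilon<0.31$,
$$\mathbb E_{\rho_j}(R-M)_+\le v_j-m+2\varepsilon+(1+2\varepsilon)\sqrt3/\beta\le v_j-m+8/\beta.$$
Averaging over $j$ proves (10). ∎

Lemma 14 holds with the same constant for every admissible $\phi$. We use this freedom to pass from exact to approximate minimizers.

**Lemma 15.** *If $J_{\phi_0}(q)=\inf J_{\phi_0}+\delta$, then $T_\alpha(V^q)\ge T_\alpha(\nu)-8/\beta-\sqrt{2\delta/\alpha}$ for all $\alpha\in(0,1]$.*

*Proof.* Fix $x\in\mathbb R$ and $c>0$, and let $g(v)=\int_{-\infty}^v\min\{c,(u-x)_+\}\,du$. This function is nondecreasing and convex, its derivative is $1$-Lipschitz, and
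$$c\,(v-x-c/2)_+\le g(v)\le c\,(v-x)_+.$$
For $\theta\in(0,1)$, the function $\phi(v)=v^2/2-\theta g(v)+\theta g'(0)v$ is admissible. Every encoder $q'$ satisfies
$$J_\phi(q')=J_{\phi_0}(q')+\theta\,\mathbb Eg(V^{q'})-\theta g'(0)\,\mathbb ER.$$
Let $q_1$ be the reference encoder for $\phi$. Combining $J_\phi(q_1)\le J_\phi(q)$ with $J_{\phi_0}(q)\le J_{\phi_0}(q_1)+\delta$ gives $\mathbb Eg(V^q)\ge\mathbb Eg(V^{q_1})-\delta/\theta$. Apply Lemma 14 and let $\theta\uparrow1$ to obtain
$$\mathbb E(V^q-x)_+\ge\mathbb E(X-8/\beta-c/2-x)_+-\delta/c.$$
Since $x$ is arbitrary, (3) gives $T_\alpha(V^q)\ge T_\alpha(\nu)-8/\beta-c/2-\delta/(c\alpha)$. Optimize over $c$. ∎

### B.4 Theorem Proof

We may assume $\Delta<\infty$. By Lemma 10, $\Delta=e_1^2+e_2^2+e_3^2$, where
$$e_1^2=\mathbb E(V-V^q)^2,\qquad e_2^2=2\delta+\mathbb E\ell,\qquad e_3^2=D_{\rm KL}(p^q\|p).$$

**Case 1: $2\le\beta<\infty$.** Take $\Gamma$ from Lemma 11 for $\phi_0$. Then $\mathbb E\Gamma(\rho_z)=J_{\phi_0}(q)+\mathbb E_{\mathcal D}\psi=\delta$. The policy term in Lemma 9 is at most $\ell(z)$. So Lemmas 9 and 13 give
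$$|V^q(z)-V_{\mathcal M}(\pi_z)|\le\sqrt{\frac3{\beta^2}+\frac{8\Gamma(\rho_z)}\beta+\frac{\ell(z)}2}\le\frac2\beta+\zeta(z),\tag{13}$$
where $\zeta(z)^2=4\Gamma(\rho_z)+\ell(z)/2$ and $\mathbb E\zeta^2\le2e_2^2$. The square root of the left side of (i) is therefore at most $e_1+\sqrt2e_2\le\sqrt{3\Delta}$.

For (ii), first draw the $z_k$ from $p^q$. Lemma 15, (4) and Jensen's inequality give
$$\mathbb E\max_kV^q(z_k)\ge V_K^\star-8/\beta-\sqrt{2K\delta}.$$
Since $z^*$ maximizes $V$ among the draws, (13) implies
$$V_{\mathcal M}(\pi_{z^*})\ge\max_kV^q(z_k)-2\max_k|V(z_k)-V^q(z_k)|-\max_k\zeta(z_k)-2/\beta.$$
For any $f$ we have $\mathbb E\max_k|f(z_k)|\le\sqrt{K\,\mathbb Ef^2}$. By Pinsker's inequality, drawing the $z_k$ from $p$ instead of $p^q$ changes the expected value by at most $e_3\sqrt{K/2}$. Altogether,
$$V_K^\star-\mathbb EV_{\mathcal M}(\pi_{z^*})\le\frac{10}\beta+\sqrt K\Big(2e_1+(1+\sqrt2)e_2+\frac{e_3}{\sqrt2}\Big)\le\frac{10}\beta+4\sqrt{K\Delta},$$
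by the Cauchy–Schwarz inequality.

**Case 2: $\beta=\infty$.** Now $q$ is leak-free, so Lemma 9 gives $|V^q(z)-V_{\mathcal M}(\pi_z)|\le\zeta(z)$ with $\zeta^2=\ell/2$. By Theorem 3, the encoder with $V^{q_1}\sim\nu$ minimizes $J_\phi$ for every convex $\phi$. Using this $q_1$ in the proof of Lemma 15 gives that lemma without the term $8/\beta$. The rest of Case 1 is unchanged.

**Case 3: $\beta<2$.** Part (ii) is trivial. Part (i) holds because $|V^q(z)-V_{\mathcal M}(\pi_z)|\le1<2/\beta$ and $e_1^2\le\Delta$. ∎

## C Insufficiency of Separate Constraints

Theorem 4 of Yang et al. (2022) is stated under the constraints $\mathrm{MI}(r_t;z|h_t,a_t)=\mathrm{MI}(s_{t+1};z|h_t,a_t)=0$. Its proof factors the law of $(r_t,s_{t+1})$ given $z$ into its two marginals, which these constraints do not justify. The joint constraint repairs the argument, as Lemma 9 shows. Without it, the conclusion can fail.

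**Counter-example.** Let $H=1$, with a single first action. Draw $r_0\in\{0,\frac12\}$ and $s_1\in\{0,1\}$ independently and uniformly. The logging agent plays $a_1=(2r_0+s_1)\bmod2$ and receives $r_1=a_1/2$. Let $z$ be $a_1$, flipped independently with probability $\frac14$.

Then $z$ is independent of $r_0$ and independent of $s_1$, and $r_1$ is determined by $a_1$. All the separate constraints therefore hold. Every history has positive probability under both values of $z$, so each $\pi_z^q$ is the logging policy, whose value is $\frac12$. However, $V^q(1)=\frac14+\frac38=\frac58$.
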